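# How Much Quantile Granger Causality Can Instability Hide?

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine the smallest Granger causal effect that can be detected over an interval of quantile levels when the causal coefficients change with arbitrary timing. The answer depends on the number of regimes and on the shape of the error density. In a location-scale model with Gaussian errors and $K\ge2$ recurring regimes, the minimax detection rate is $n^{-1/(4\lfloor K/2\rfloor+4)}$. Finitely many regimes can hide a small fixed effect completely if and only if the reciprocal of the error density is a polynomial of degree at most two, as it is for Cauchy errors. Infinitely many regimes can do so in every location-scale model. Outside the location-scale family, the rate is $n^{-1/4}$ even if the number of regimes is unlimited. One test attains all these rates. It is valid in finite samples and requires knowledge of neither the error law nor the number of regimes.

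## 1 Introduction

A series $z_i$ causes $y_i$ in the sense of Granger (1969) if it helps to predict $y_i$. Tests of this property in conditional quantiles usually take the predictive relationship to be stable (Koenker and Machado, 1999; Troster, 2018). Mayer, Wied and Troster (2024), henceforth MWT, drop this requirement. Building on Rossi (2005) and Qu (2008), they add a CUSUM detector to a full-sample score statistic, so that effects of opposite sign in different subsamples do not offset each other. Their tests have power against alternatives of size $n^{-1/2}$ whose time path is a fixed function of $i/n$. Likewise, the inference of Gao, Liu and Peng (2026) for time-varying quantile autoregressions uses smooth paths in rescaled time.

These methods need the coefficient to keep its sign over long stretches. To see why, let $y_i=\varepsilon_i\pm\theta z_i$, with symmetric errors and signs that look like coin tosses. Neither the mean nor the median of the pooled data depends on $z_i$. However, MWT formulate their hypothesis over a *continuum* of quantiles, and the other pooled quantiles do move, by an amount of order $\theta^2$. This raises the question studied here. Can an interval of quantile levels replace all knowledge about timing, or can the regimes offset each other at all these levels at once?

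We show that the answer is governed by an integer $d$, the first order in the effect size at which the regimes cannot cancel. The minimax detection rate is $n^{-1/(2d)}$, and the main work lies in finding $d$. *First*, cancellation beyond the first order requires a location-scale model. *Second*, in such a model $K\geq2$ regimes can always cancel through order $2\lfloor K/2\rfloor+1$, and they can go no further unless the error density is an algebraic function. *Third*, if they cancel through order $2K$, then the reciprocal density is quadratic. In that case two regimes cancel exactly, and in every other location-scale model the separable form of instability used by MWT gives the rate $n^{-1/8}$.

Slow rates are familiar from parametric models with heterogeneity. Parameter variation typically shows up at second order (Chesher, 1984), which leads to the $n^{-1/4}$ alternatives of Carrasco, Hu and Ploberger (2014). Higher orders arise in Cho and White (2007). Moment matching determines the estimation rates $n^{-1/(4K-2)}$ and $n^{-1/(4K)}$ for finite mixtures (Heinrich and Kahn, 2018; Wu and Yang, 2020), and Ho and Nguyen (2016) link such exponents to the solvability of polynomial systems. We borrow the principle of moment matching. Here, however, each regime is an unknown function of the quantile level, so the moment equations are differential equations. To our knowledge, neither the resulting rates nor their dependence on the error law have been obtained before.

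Exact cancellation has a classical geometric meaning. The quantile lines of the regimes form a linear web, and cancellation is an abelian relation of that web. By the converse of Abel's theorem, such relations come from algebraic curves (Pereira and Pirio, 2015, Chapter 4). Our two-regime identity is an elementary case of Abel's addition theorem, and it is related to the Cauchy-preserving maps of Letac (1977). Those results concern exact identities. Detection rates require the finite order at which cancellation fails, which we obtain by a direct argument.

Section 2 sets up the problem, Section 3 states the results, Section 4 gives examples, and Section 5 concludes. Proofs are in the Appendix.

Throughout, $|\cdot|$ is the Euclidean norm, "smooth" means $C^\infty$, and a dot denotes $d/d\tau$. For a multi-index $\nu$, the symbols $z^\nu$, $|\nu|$ and $\nu!$ have their usual meaning. We write $\psi_\tau(v)=1\{v\le0\}-\tau$. The positive constants $c,C$ may change from line to line.

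## 2 Granger Causality with Arbitrary Timing

Let $x_i=(z_i',w_i')'$, where $z_i\in\mathbb R^p$ satisfies $|z_i|\le1$. The controls $w_i$ may include lags of $y_i$. They take values in a closed set $\mathcal W$ that spans $\mathbb R^k$. Put $\mathcal F_{i-1}=\sigma(y_{j-1},x_j:j\le i)$ and fix $\mathcal T=[\tau_-,\tau_+]$ with $0<\tau_-<\tau_+<1$. The conditional distribution function $F_i$ of $y_i$ given $\mathcal F_{i-1}$ is continuous, with quantiles

$$Q_{y_i}(\tau\mid\mathcal F_{i-1})=w_i'\alpha(\tau)+z_i'\gamma_i(\tau),\qquad\tau\in\mathcal T.\tag{1}$$

As in MWT, the *baseline* $\alpha$ is unknown and constant over time, and the null hypothesis is

$$H_0:\ \gamma_i(\tau)=0\quad\text{for all }i\le n,\ \tau\in\mathcal T.$$

Under the alternative, $\gamma_i=\theta g_i$, where $\theta>0$ measures the size of the effect. The deterministic *shapes* $g_i$ may depend on $n$. They belong to a compact set $G\subset C^\infty(\mathcal T,\mathbb R^p)$, that is, a closed set on which every derivative is uniformly bounded. We normalize

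$$\frac1n\sum_{i=1}^n\|g_i\|^2\ge1,\qquad\|g\|^2:=\int_{\mathcal T}|g(\tau)|^2\,d\tau.\tag{2}$$

The order in which the shapes occur is unrestricted. We only require their empirical law $\pi_n=n^{-1}\sum_i\delta_{g_i}$ to belong to one of three classes of compactly supported laws on $C^\infty(\mathcal T,\mathbb R^p)$:

- $\mathcal C_K$ contains the laws with at most $K$ support points, or *regimes*.
- $\mathcal C_{\rm sep}$ contains the laws under which each coordinate of $g$ stays on an affine line in $C^\infty(\mathcal T)$. It includes the MWT form $g_i(\tau)=\Delta(\tau)+\delta(\tau)c_i$ with scalar $\delta(\tau)$, now with an arbitrary bounded sequence $c_i$.
- $\mathcal C_{\rm all}$ contains all compactly supported laws.

For a class $\mathcal C$, we denote these alternatives by $H_1(\mathcal C,G,\theta)$.

**Assumption A.** The baseline extends to a smooth function on $(0,1)$ with $w'\dot\alpha(\tau)>0$ for all $w\in\mathcal W$. For every $j\ge1$ and every compact $\mathcal T^+\subset(0,1)$, the ratio $(1+|w'\alpha^{(j)}(\tau)|)/w'\dot\alpha(\tau)$ is bounded on $\mathcal W\times\mathcal T^+$.

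The bound is automatic if $\mathcal W$ is compact. We call the baseline *location-scale* if

$$\alpha(\tau)=\beta+\rho\,Q(\tau),\qquad\tau\in\mathcal T,$$

for vectors $\beta,\rho$ and a scalar function $Q$ with $\dot Q>0$. This corresponds to the model $y_i=w_i'\beta+(w_i'\rho)\varepsilon_i$, where $\varepsilon_i$ has quantile function $Q$, distribution function $F$ and density $f$. Define

$$u(e):=1/f(e),\qquad e\in I:=Q(\mathcal T).$$

We call $u$ *quadratic* if it is a polynomial of degree at most two on $I$. We call it *algebraic* if $P(e,u(e))=0$ on $I$ for some nonzero polynomial $P$, and *transcendental* otherwise. Cauchy and uniform errors have quadratic $u$. Gaussian and logistic errors have transcendental $u$, because there $u$ is analytic on $\mathbb R$ and grows faster than any polynomial.

## 3 Detection Rates

### 3.1 Cancellation across Regimes

Put $f_w(\tau)=1/w'\dot\alpha(\tau)$ and $D_w=f_w(\tau)\,d/d\tau$, and define

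$$A_\nu(\tau;w,g):=\frac{(-1)^{|\nu|}}{\nu!}\,D_w^{|\nu|-1}\big[f_w\,g^\nu\big](\tau).$$

Lemma A.1 shows that, for $\tau$ in the interior of $\mathcal T$,

$$F_i(w_i'\alpha(\tau))=\tau+\sum_{1\le|\nu|\le j}\theta^{|\nu|}z_i^\nu A_\nu(\tau;w_i,g_i)+O(\theta^{j+1}).$$

Accordingly, a law $\pi$ *cancels through order* $j$ if $\int A_\nu(\tau;w,g)\,\pi(dg)=0$ for all $1\le|\nu|\le j$, $\tau\in\mathcal T$ and $w\in\mathcal W$. Let $d(\mathcal C)$ be the smallest $j$ such that $\delta_0$ is the only member of $\mathcal C$ that cancels through order $j$. Set $d(\mathcal C)=\infty$ if there is no such $j$. Clearly $d(\mathcal C_1)=1$.

For a location-scale baseline, we regard shapes as functions of $e=Q(\tau)$. Then $D_w=(w'\rho)^{-1}d/de$ and $f_w=f/w'\rho$. The cancellation condition is therefore the same for every $w$, and it reads

$$\int g(e)^\nu\,\pi(dg)=u(e)\,q_\nu(e)\quad\text{on }I,\qquad q_\nu\text{ a polynomial of degree at most }|\nu|-2,\tag{3}$$

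with $q_\nu=0$ if $|\nu|=1$.

**Proposition 1.** *Let Assumption A hold and let $K\ge2$.*

*(i) If the baseline is not location-scale, then $d(\mathcal C_K)=d(\mathcal C_{\rm sep})=d(\mathcal C_{\rm all})=2$.*

*(ii) If it is location-scale and $u$ is quadratic, then $d(\mathcal C_K)=d(\mathcal C_{\rm sep})=d(\mathcal C_{\rm all})=\infty$.*

*(iii) If it is location-scale and $u$ is not quadratic, then*

$$d(\mathcal C_{\rm sep})=4,\qquad2\lfloor K/2\rfloor+2\le d(\mathcal C_K)\le2K,\qquad d(\mathcal C_{\rm all})=\infty.$$

*If $u$ is transcendental, then $d(\mathcal C_K)=2\lfloor K/2\rfloor+2$. If $u$ extends to an analytic function on $\mathbb R$ that is not $O(e^2)$ as $|e|\to\infty$, then $d(\mathcal C_K)\le K+2$.*

The last statement covers Student errors with more than one degree of freedom. For these, $d(\mathcal C_K)=K+2$ whenever $K$ is even.

### 3.2 Test Statistic

Consider

$$V_n(\tau,t):=\frac1n\sum_{i,j=1}^n\exp(-|x_i-x_j|)\,\psi_\tau(y_i-w_i't)\,\psi_\tau(y_j-w_j't),\qquad\mathsf J_n:=\int_{\mathcal T}\inf_{t\in\mathbb R^k}V_n(\tau,t)\,d\tau.$$

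This is an integrated conditional moment statistic of the kind used by Bierens (1982), Escanciano and Velasco (2010) and Troster (2018). We remove the nuisance parameter by minimization, as in Chernozhukov, Hansen and Jansson (2009). The kernel is chosen so that $V_n$ controls the score of every smooth, compactly supported instrument. Our contribution is the power analysis, for which we impose the following conditions along the sequence of alternatives. Write $d=d(\mathcal C)$.

**Assumption B.** There is a Markov kernel $\kappa(dz\mid w)$ on $\{|z|\le1\}$, not depending on $n$, such that:

**B.1** $\mathsf E[(\sum_{i\le n}\phi_i(x_i))^2]\le Cn$ for all measurable functions with $|\phi_i|\le1$ and $\int\phi_i(z,w)\,\kappa(dz\mid w)=0$ on $\mathcal W$.

**B.2** The matrix $M(w)=(\int z^{\nu+\nu'}\kappa(dz\mid w))_{|\nu|,|\nu'|\le d}$ is nonsingular on $\mathcal W$ and extends smoothly to $\mathbb R^k$.

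**B.3** With probability tending to one, the empirical law $\mu_n$ of $w_1,\dots,w_n$ lies in a fixed weakly compact set $\mathcal M$ of laws on $\mathcal W$. No member of $\mathcal M$ is concentrated on a proper linear subspace.

**Assumption C.** For every continuous, compactly supported $\phi$ and every bounded deterministic array with $\sum_ic_{i,n}=0$, we have $n^{-1}\sum_ic_{i,n}\phi(w_i)\to_p0$.

Condition B.1 holds for stationary regressors with summable strong mixing coefficients. By martingale orthogonality, it also holds without stationarity if $\kappa(\cdot\mid w_i)$ is the law of $z_i$ given $w_i$ and all earlier observations. Condition B.2 asks for enough variation in $z_i$ to separate its powers. Condition B.3 holds if, with probability tending to one, $n^{-1}\sum_i|w_i|^3\le C$ and the smallest eigenvalue of $n^{-1}\sum_iw_iw_i'$ is at least $c$. Assumption C prevents the regimes from being synchronized with the controls. It is used only outside the location-scale family.

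**Proposition 2.** *Let $a\in(0,1)$ and reject $H_0$ if $\mathsf J_n>1/(6a)$.*

*(i) Under $H_0$, the rejection probability is at most $a$ for every $n$.*

*(ii) Let $d<\infty$ and let $G$ be any compact set of shapes. Suppose that Assumptions A and B hold, and also Assumption C if the baseline is not location-scale. There is $\theta_0>0$ such that the rejection probability under $H_1(\mathcal C,G,\theta_n)$ tends to one whenever $\theta_n\le\theta_0$ and $n\theta_n^{2d}\to\infty$.*

The proof shows that $\mathsf J_n\to_p\infty$ in (ii). The statistic therefore also diverges if the infimum is replaced by evaluation at any estimator of $\alpha(\tau)$.

### 3.3 Lower Bounds

A *design* is any sequence of Markov kernels that generates $x_i$ from the earlier observations. The next result allows arbitrary feedback. It applies to all tests, including those that use the time order of the data.

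**Proposition 3.** *Let Assumption A hold. For each class $\mathcal C$, there are a compact $G$ and $\theta_0>0$ with the following property. Fix any design and any sequence of tests whose size under $H_0$ with that design is at most $a+o(1)$. Let $\theta_n\le\theta_0$, and suppose that either $d=\infty$ or $n\theta_n^{2d}\to0$. Then there are alternatives in $H_1(\mathcal C,G,\theta_n)$, with that design and the given baseline on $\mathcal T$, against which the power is at most $a+o(1)$.*

Propositions 1–3 combine as follows.

**Corollary 1.** *Let Assumption A hold. Suppose that the $x_i$ are IID and independent of earlier observations, satisfy B.2 if $d<\infty$, and have $\mathsf E|w_i|^3<\infty$ and $\mathsf E[w_iw_i']$ nonsingular. For every sufficiently large compact $G$, the minimax detection rate is $n^{-1/(2d)}$, as listed in Table 1.*

| Baseline | $\mathcal C_{\rm sep}$ | $\mathcal C_K$, $K\ge2$ | $\mathcal C_{\rm all}$ |
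|---|---|---|---|
| Not location-scale | $n^{-1/4}$ | $n^{-1/4}$ | $n^{-1/4}$ |
| Location-scale, $u$ transcendental | $n^{-1/8}$ | $n^{-1/(4\lfloor K/2\rfloor+4)}$ | undetectable |
| Location-scale, $u$ algebraic, not quadratic | $n^{-1/8}$ | $n^{-1/(2d)}$ with $2\lfloor K/2\rfloor+2\le d\le2K$ | undetectable |
| Location-scale, $u$ quadratic | undetectable | undetectable | undetectable |

*Table 1. Minimax detection rates. "Undetectable" means that worst-case power does not exceed size asymptotically, even for a small fixed $\theta>0$.*

The least favourable alternatives switch rapidly. For tests that ignore the time order, however, a few breaks are just as harmful.

**Corollary 2.** *Suppose that the $x_i$ are IID and independent of earlier observations, and that the tests are invariant under permutations of the pairs $(y_i,x_i)$. Then the alternatives in Proposition 3 for $\mathcal C_K$ can be chosen to have at most $K-1$ breaks.*

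Model (1) leaves the quantiles outside $\mathcal T$ unrestricted, and the proof of Proposition 3 uses this freedom. Imposing linearity at all levels does not by itself remove the slow rates.

**Proposition 4.** *Let Assumption A hold with a baseline that is location-scale on all of $(0,1)$. Suppose that $f$ is positive on $\mathbb R$ and proportional to $1/(1+e^2)$ for large $|e|$. Then the conclusion of Proposition 3 holds with $d$ replaced by $2\lfloor K/2\rfloor+2$ for $\mathcal C_K$, $K\ge2$, by $4$ for $\mathcal C_{\rm sep}$, and by $\infty$ for $\mathcal C_{\rm all}$. Moreover, the alternatives satisfy (1) on all of $(0,1)$, and size needs to be controlled only under the single law with $\gamma_i\equiv0$ on $(0,1)$.*

Every error law allowed by Assumption A can be given such tails without changing its quantiles on $\mathcal T$.

## 4 Illustrations

**Gaussian errors.** Let $w_i=1$ and $p=1$, and take two equally frequent regimes with shapes $\pm\exp(e^2/4)$. The second-order term vanishes, and the pooled distribution function in the interior of $I$ is

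$$\Phi(e)+\frac{(\theta z)^4}{24\sqrt{2\pi}}\,(e^3+3e)\exp(e^2/2)+O(\theta^6).$$

The rate is thus $n^{-1/8}$. By Proposition 1, a third regime does not change it, while four or five regimes give $n^{-1/12}$.

If the signs are drawn independently and $z_i$ is symmetric, then $(y_i,z_i)$ and $(y_i,-z_i)$ have the same law. Hence $\mathsf E[z_i\psi_\tau(y_i-t)]=0$ for all $i$, $\tau$ and $t$. The moments on which the MWT statistics are built then vanish in every subsample, whereas $\mathsf J_n$ detects a small fixed $\theta$.

**Cauchy errors.** Let $\varepsilon_i$ be IID standard Cauchy, let $0<\theta<1$ and $s_i\in\{-1,1\}$, and set

$$y_i=\varepsilon_i+\theta s_iz_i\sqrt{1+\varepsilon_i^2},\qquad\text{so that}\qquad Q_{y_i}(\tau\mid\mathcal F_{i-1})=-\cot(\pi\tau)+\frac{\theta s_iz_i}{\sin(\pi\tau)}.$$

For every sign sequence, there is Granger causality at every date and every quantile. Yet by Lemma A.2, averaging over independent fair signs makes $y_i$ standard Cauchy and independent of $\mathcal F_{i-1}$.

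**Autoregression.** Let $w_i=(1,y_{i-1})'$ and $y_i=\beta_0+\beta_1y_{i-1}+\varepsilon_i+\theta z_ig_i(\varepsilon_i)$. Take $|\beta_1|<1$, Gaussian errors, and $z_i$ independent and uniform on $[-1,1]$. Suppose that the shapes and their first derivatives are uniformly bounded on $\mathbb R$, as they are in the proof of Proposition 3. Conditions B.1 and B.2 are immediate. The process stays within $C\theta$ of the autoregression with $\theta=0$ and the same shocks, so B.3 holds for small $\theta$. The second row of Table 1 therefore applies to this dynamic model too.

**A control that changes the shape.** Let $\mathcal W=\{1\}\times[0,1]$ and $\alpha(\tau)=(\Phi^{-1}(\tau),\tau)'$. This baseline is not location-scale, so the rate is $n^{-1/4}$ even for $\mathcal C_{\rm all}$. Thus a quantile-dependent coefficient on a control can make causality easier to detect.

**An algebraic exception.** Suppose that $1/2<u<3/4$ and that $3u-2u^2$ is a nonconstant affine function on $I$. Then $u$ is not quadratic. The four equally likely shapes $\pm(u\pm\sqrt{u-u^2})^{1/2}$ have second, fourth and sixth moments $u$, $u$ and $(3u-2u^2)u$. They cancel through order seven, so $d(\mathcal C_4)=8$, compared with $6$ for Gaussian errors. Hence the formula for transcendental $u$ does not extend to all non-quadratic $u$.

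## 5 Conclusion

An interval of quantile levels often makes Granger causality detectable without any restriction on its timing, and we have determined the cost in terms of minimax rates. Some questions remain open. For algebraic, non-quadratic $u$, the exponent $d(\mathcal C_K)$ is characterized by (3), but in general we only bound its value. The critical value of $\mathsf J_n$ is conservative, and we have not studied its power in small samples. Finally, persistent regimes carry information that $\mathsf J_n$ ignores, so in applications it is a complement to the CUSUM-based tests of MWT.

## References

Bierens, H. J. (1982). Consistent model specification tests. *Journal of Econometrics* 20, 105–134.

Carrasco, M., L. Hu and W. Ploberger (2014). Optimal test for Markov switching parameters. *Econometrica* 82, 765–784.

Chernozhukov, V., C. Hansen and M. Jansson (2009). Finite sample inference for quantile regression models. *Journal of Econometrics* 152, 93–103.

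Chesher, A. (1984). Testing for neglected heterogeneity. *Econometrica* 52, 865–872.

Cho, J. S. and H. White (2007). Testing for regime switching. *Econometrica* 75, 1671–1720.

Escanciano, J. C. and C. Velasco (2010). Specification tests of parametric dynamic conditional quantiles. *Journal of Econometrics* 159, 209–221.

Freedman, D. A. (1975). On tail probabilities for martingales. *Annals of Probability* 3, 100–118.

Gao, J., F. Liu and B. Peng (2026). Time-varying quantile VAR models: estimation and inference. arXiv:2610.36634.

Granger, C. W. J. (1969). Investigating causal relations by econometric models and cross-spectral methods. *Econometrica* 37, 424–438.

Heinrich, P. and J. Kahn (2018). Strong identifiability and optimal minimax rates for finite mixture estimation. *Annals of Statistics* 46, 2844–2870.

Ho, N. and X. Nguyen (2016). Convergence rates of parameter estimation for some weakly identifiable finite mixtures. *Annals of Statistics* 44, 2726–2755.

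Koenker, R. and J. A. F. Machado (1999). Goodness of fit and related inference processes for quantile regression. *Journal of the American Statistical Association* 94, 1296–1310.

Letac, G. (1977). Which functions preserve Cauchy laws? *Proceedings of the American Mathematical Society* 67, 277–286.

Lindsay, B. G. (1989). Moment matrices: applications in mixtures. *Annals of Statistics* 17, 722–740.

Mayer, A., D. Wied and V. Troster (2024). Quantile Granger causality in the presence of instability. arXiv preprint.

Pereira, J. V. and L. Pirio (2015). *An Invitation to Web Geometry*. Springer.

Qu, Z. (2008). Testing for structural change in regression quantiles. *Journal of Econometrics* 146, 170–184.

Rossi, B. (2005). Optimal tests for nested model selection with underlying parameter instability. *Econometric Theory* 21, 962–990.

Troster, V. (2018). Testing for Granger-causality in quantiles. *Econometric Reviews* 37, 850–866.

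Wu, Y. and P. Yang (2020). Optimal estimation of Gaussian mixtures via denoised method of moments. *Annals of Statistics* 48, 1981–2007.

## Appendix A: Proofs

The first lemma is a uniform version of Lagrange's inversion formula.

**Lemma A.1.** *Let Assumption A hold. Let $\mathcal T^+\subset(0,1)$ be a compact interval, and let $\tau$ range over a compact subset of its interior. Let $g$ range over a compact subset of $C^\infty(\mathcal T^+,\mathbb R^p)$, and let $w\in\mathcal W$ and $|z|\le1$. For all sufficiently small $\theta$ and $|v|$, the equation*

$$w'\alpha(\tilde\tau)+\theta z'g(\tilde\tau)=w'\alpha(\tau)+v$$

*has a unique solution $\tilde\tau\in\mathcal T^+$. For each $j\geq0$, uniformly in $(\tau,g,w,z)$,*

$$\tilde\tau=\tau+f_w(\tau)v+\sum_{1\le|\nu|\le j}\theta^{|\nu|}z^\nu A_\nu(\tau;w,g)+O(\theta^{j+1}+\theta|v|+v^2).$$

*The derivative $\partial_v\tilde\tau$ is uniformly bounded. At $v=0$, the $\tau$-derivative of the remainder is $O(\theta^{j+1})$.*

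**Proof.** Divide the equation by $\sigma=w'\dot\alpha(\tau_0)$ for a fixed $\tau_0\in\mathcal T^+$. By Assumption A, $\sigma\ge c$ and $\log w'\dot\alpha$ has a uniformly bounded derivative. Hence $w'\dot\alpha/\sigma$ is bounded above and away from zero, and each of its derivatives is bounded. The implicit function theorem gives a unique solution, and each of its derivatives in $(\tau,\theta,v)$ is uniformly bounded.

Let $v=0$ and $h=z'g$. Implicit differentiation gives $\partial_\theta\tilde\tau=-h(\tilde\tau)D_w\tilde\tau$. For any smooth $\phi$, we also have $\partial_\theta[\phi(\tilde\tau)D_w\tilde\tau]=D_w[\phi(\tilde\tau)\partial_\theta\tilde\tau]$. By induction,

$$\partial_\theta^l\tilde\tau=(-1)^lD_w^{l-1}\big[h(\tilde\tau)^lD_w\tilde\tau\big].$$

At $\theta=v=0$, we have $\tilde\tau=\tau$ and $D_w\tilde\tau=\partial_v\tilde\tau=f_w$. Taylor's formula and the multinomial theorem complete the proof. $\square$

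**Lemma A.2.** *Let $q$ be a polynomial of degree at most two that is positive on a compact interval $I$. For $e\in I$ and small $|\zeta|$, let $e_\pm$ be the solutions near $e$ of $e_\pm\pm\zeta\sqrt{q(e_\pm)}=e$. Then*

$$\int_e^{e_+}\frac{dv}{q(v)}+\int_e^{e_-}\frac{dv}{q(v)}=0.$$

*For $q(v)=1+v^2$, this holds for all $e\in\mathbb R$ and $|\zeta|<1$.*

**Proof.** For $\zeta\ne0$, the points $e_\pm$ are the two distinct roots of the quadratic $R(v)=(v-e)^2-\zeta^2q(v)$. Thus $R'(e_+)=-R'(e_-)$ and $\partial_\zeta e_\pm=2\zeta q(e_\pm)/R'(e_\pm)$. The $\zeta$-derivative of the sum is $2\zeta/R'(e_+)+2\zeta/R'(e_-)=0$, and the sum vanishes at $\zeta=0$. For the last claim, $v\mapsto v\pm\zeta\sqrt{1+v^2}$ is an increasing diffeomorphism of $\mathbb R$ when $|\zeta|<1$. $\square$

**Lemma A.3.** *Let $\omega_1,\dots,\omega_K>0$ and $P_l(X)=\sum_s\omega_sX_s^l$. Let $L$ be a set of $K$ consecutive positive integers, and let $j\ge1$. For some $N\ge1$, the polynomial $P_j^N$ is a linear combination of products*

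$$P_j^{N-v}P_{l_1}\cdots P_{l_J},\qquad1\le v\le N,\quad l_1,\dots,l_J\in L,\quad l_1+\dots+l_J=jv.$$

**Proof.** Suppose that $X\in\mathbb C^K$ is a common zero of the $P_l$, $l\in L$. Group equal nonzero coordinates. Each group has positive total weight, so the nonsingularity of Vandermonde matrices forces $X=0$.

By the Nullstellensatz, the ideal generated by these $P_l$ contains all monomials of sufficiently high degree. Induction on the degree shows that the finitely many remaining monomials generate $\mathbb C[X]$ as a module over $\mathbb C[P_l:l\in L]$. Hence $P_j$ satisfies a monic equation over this subring, of degree $N$, say. Take its homogeneous part of degree $jN$. $\square$

**Lemma A.4.** *Let $h$ be bounded and measurable, and let it vanish when $w$ is outside a compact set $\mathcal W_0$. Fix $\tau$ and $\eta>0$. Suppose that, whenever $w_i\in\mathcal W_0$, the function $F_i$ is Lipschitz with a fixed constant within distance $2\eta\sup_{\mathcal W_0}|w|$ of $w_i'\alpha(\tau)$. Then*

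$$S(b):=\sum_{i=1}^nh(x_i)\big[1\{y_i\le w_i'(\alpha(\tau)+b)\}-F_i(w_i'(\alpha(\tau)+b))\big]$$

*satisfies $\mathsf E\sup_{|b|\le\eta}|S(b)|\le C\sqrt n$.*

**Proof.** By Freedman (1975), a martingale $Y$ that starts at zero, has increments bounded by $B$, and has predictable variance at most $V$ satisfies $\mathsf P(|Y_n|>t)\le2\exp\{-t^2/(2V+2Bt)\}$. The expected maximum of $N$ such variables $|Y_n|$ is therefore at most $C(\sqrt{V\log2N}+B\log2N)$.

Take $\eta2^{-l}$-nets of the ball with at most $C2^{kl}$ points, for $0\le l\le l_n:=\lceil\frac12\log_2n\rceil$, starting from $\{0\}$. The increment of $S$ between a point of net $l$ and its nearest point in net $l-1$ has predictable variance at most $Cn2^{-l}$. Hence the expected maximum of $|S|$ over the finest net is at most

$$C\sqrt n+C\sum_{l=1}^{l_n}\big(\sqrt{n2^{-l}l}+l\big)\le C\sqrt n.$$

If $b_0$ is the point of that net nearest to $b$, then $|S(b)-S(b_0)|\le C\sum_i(E_i+\mathsf E[E_i\mid\mathcal F_{i-1}])$, where

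$$E_i=1\big\{w_i\in\mathcal W_0,\ |y_i-w_i'(\alpha(\tau)+b_0)|\le\eta2^{-l_n}|w_i|\big\}.$$

The conditional expectations sum to at most $C\sqrt n$. Another application of the maximal inequality gives $\mathsf E\max_{b_0}\sum_iE_i\le C\sqrt n$. $\square$

### Proof of Proposition 1

In constructions, we use the first coordinate of $g$ and set the others to zero. Conversely, given $\pi\ne\delta_0$, we choose a coordinate $\ell$ that is not almost surely the zero function. We write $m_j=\int g_\ell^j\,d\pi$, so that $m_2\not\equiv0$.

*Part (i).* The law $\frac12(\delta_g+\delta_{-g})$ cancels at order one. If $\pi\ne\delta_0$ cancels through order two, then $f_wm_2$ equals a constant $c(w)>0$. Thus $w'\dot\alpha(\tau)=m_2(\tau)/c(w)$. Using this for $k$ linearly independent values of $w$ gives $\dot\alpha=\rho\,m_2$ for a fixed vector $\rho$. The baseline would then be location-scale.

*Part (ii).* The equally likely shapes $\pm\sqrt u$ have vanishing odd moments and $m_{2j}=u\cdot u^{j-1}$. If $u$ is quadratic, then (3) holds at every order.

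*Part (iii), constructions.* For any $u$, the shapes $\pm\sqrt u$ cancel through order three. Hence $d(\mathcal C_{\rm sep})\ge4$.

Put $u_0(e)=1+e^2$, $r=u/u_0$ and $S=\lfloor K/2\rfloor$. For a parameter $\lambda$, consider the equations

$$v_j^j+\sum_{s\le S,\ s\ne j}\lambda^{(s-j)^2}v_s^j=r,\qquad j=1,\dots,S.$$

At $\lambda=0$, they have the solution $v_j=r^{1/j}$, with a nonsingular diagonal Jacobian. The range of $r$ is a compact subset of $(0,\infty)$. For a small fixed $\lambda>0$, the implicit function theorem therefore gives smooth positive solutions $v_s(r)$ on that entire range. Give each of the $2S$ shapes

$$\pm\lambda^{-s}\sqrt{u_0\,v_s(r)},\qquad s=1,\dots,S,\tag{A.1}$$

a probability proportional to $\lambda^{s^2}$. Odd moments vanish. For $j\le S$, the moment $m_{2j}$ is a constant multiple of

$$u_0^j\sum_s\lambda^{s^2-2sj}v_s^j=\lambda^{-j^2}u_0^j\,r=\lambda^{-j^2}u_0^{j-1}u.$$

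Thus (3) holds through order $2S+1$, and $d(\mathcal C_K)\ge2S+2$.

For $\mathcal C_{\rm all}$, choose $c_1>0$ with $c_1r<1$, and a smooth $\varphi$ with $\varphi(0)=1$ that vanishes on $[1,\infty)$. With $U$ uniform on $[0,1]$ and an independent fair sign, set

$$g(e)=\pm\sqrt{u_0(e)}\;\varphi\!\left(\frac{U}{c_1r(e)}\right).\tag{A.2}$$

These shapes form a compact set. For fixed $e$, the law of $g(e)$ is a mixture of $\delta_0$, with weight $1-c_1r(e)$, and the law of $\pm\sqrt{u_0(e)}\varphi(U)$. Hence odd moments vanish and $m_{2j}=c_1\mathsf E[\varphi(U)^{2j}]u_0^{j-1}u$ for all $j$. So $d(\mathcal C_{\rm all})=\infty$.

*Part (iii), obstructions.* Let $\pi\ne\delta_0$ cancel through some order $j\geq2$. Then $m_l=uq_l$ for $l\le j$, where $q_1=0$, $\deg q_l\le l-2$, and $q_2$ is a positive constant. By Jensen's inequality, $q_l>0$ on $I$ for even $l\le j$.

Suppose that $\pi\in\mathcal C_{\rm sep}$ and $j=4$. Since $m_1=0$, the coordinate $g_\ell$ is a random multiple of one fixed function. Thus $m_4=c\,m_2^2$ with $c>0$, and $u=q_4/(cq_2^2)$ is quadratic. This is excluded, so $d(\mathcal C_{\rm sep})=4$.

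Now let $\pi\in\mathcal C_K$. After splitting atoms if necessary, $m_l(e)=P_l(X(e))$ with $K$ positive weights, where $X(e)$ lists the values of $g_\ell(e)$ in the regimes. We use three arguments.

(a) Let $j=2\lfloor K/2\rfloor+2$, and apply Lemma A.3 to $P_j$ with $L=\{1,\dots,K\}$. Since $j>K$, every product has $J>v$. Substitute $P_l=uq_l$ and divide by $u^N$. This gives

$$q_j(e)^N=u(e)\,R(e,u(e))$$

for a polynomial $R$. Since $q_j\ne0$, the function $u$ is algebraic. This proves the claim for transcendental $u$.

(b) Let $j\ge K+2$, and apply Lemma A.3 to $P_2$ with $L=\{3,\dots,K+2\}$. Now every product has $J<v$. After substitution, it equals $u^{N-(v-J)}$ times a polynomial in $e$ of degree at most $2(v-J)$. Dividing by $q_2^N$ gives

$$u^N=\sum_{l=1}^Nc_l(e)\,u^{N-l},\qquad\deg c_l\le2l.\tag{A.3}$$

Every solution of (A.3), even for complex $e$, satisfies $|u|\le2\max_l|c_l(e)|^{1/l}\le C(1+|e|^2)$. If $u$ extends analytically to $\mathbb R$, then (A.3) extends with it, and $u=O(e^2)$. This proves the last claim of the proposition.

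(c) Let $j=2K$. We first show that $u$ is rational, using moment matrices as in Lindsay (1989). Fix $e$. Let $J\ge1$ be the number of distinct nonzero values among the $X_s(e)$, and let $\omega$ be their total weight. The measure that puts mass $\omega_s/u(e)$ at each nonzero $X_s(e)$ has $J$ atoms. Its moments of orders $0,\dots,2J$ are $\omega/u(e),q_1(e),\dots,q_{2J}(e)$.

Its Hankel matrix of size $J+1$ is singular. The block $\Gamma_J=(q_{l+l'})_{l,l'=1}^J$ is positive definite at $e$, because the atoms are distinct and nonzero. Taking the Schur complement gives

$$\frac{\omega}{u(e)}=\big[(q_1,\dots,q_J)\,\Gamma_J^{-1}\,(q_1,\dots,q_J)'\big](e).$$

There are finitely many possible pairs $(J,\omega)$. So at every point, $u$ agrees with one of finitely many rational functions. Distinct rational functions meet at finitely many points, so by continuity $u$ is rational on each of finitely many subintervals that cover $I$. Since $u$ is smooth, adjacent pieces have the same Taylor series at their common endpoint and therefore coincide. Thus $u$ is rational.

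Because $2K\ge K+2$, equation (A.3) holds, now as an identity of rational functions on $\mathbb C$. The bound $|u|\le C(1+|e|^2)$ excludes poles and forces $u$ to be quadratic. This contradiction proves $d(\mathcal C_K)\le2K$. $\square$

### Proof of Proposition 2

*Part (i).* Under $H_0$, the variables $\psi_\tau(y_i-w_i'\alpha(\tau))$ are martingale differences, and $x_1,\dots,x_i$ are $\mathcal F_{i-1}$-measurable. Hence $\mathsf EV_n(\tau,\alpha(\tau))=\tau(1-\tau)$, so $\mathsf E\mathsf J_n\le1/6$. The kernel is positive definite, so $\mathsf J_n\ge0$ and Markov's inequality applies.

*Part (ii), Step 1: instruments.* Put

$$\Psi(h;\tau,b)=\frac1n\sum_ih(x_i)\,\psi_\tau\big(y_i-w_i'(\alpha(\tau)+b)\big),\qquad N_n(\tau,b)=\sqrt{V_n(\tau,\alpha(\tau)+b)/n}.$$

The function $\exp(-|x|)$ is the characteristic function of a density $\Lambda(\xi)\propto(1+|\xi|^2)^{-(p+k+1)/2}$. Any $h\in C_c^\infty(\mathbb R^{p+k})$ can be written as $h(x)=\int\exp(\mathrm i\xi'x)\hat h(\xi)\,d\xi$ with $\hat h$ rapidly decreasing. By the Cauchy–Schwarz inequality,

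$$|\Psi(h;\tau,b)|\le\Big(\int|\hat h|^2/\Lambda\Big)^{1/2}N_n(\tau,b)=C_hN_n(\tau,b).\tag{A.4}$$

For $|\nu|\le d$, let $h_\nu(z,w)$ be entry $\nu$ of the vector $M(w)^{-1}(z^{\nu'})_{|\nu'|\le d}$. Then

$$\int h_\nu(z,w)\,z^{\nu'}\kappa(dz\mid w)=1\{\nu=\nu'\},\qquad|\nu'|\le d.\tag{A.5}$$

For $\phi\in C_c^\infty(\mathbb R^k)$, condition B.2 implies that $\phi h_\nu$ agrees on $\{|z|\le1\}\times\mathcal W$ with a function in $C_c^\infty$. So (A.4) applies to it.

*Step 2: finitely many instruments suffice.* Let $\mathcal P$ be the set of laws $\Pi$ on $\mathcal W\times G$ whose marginals satisfy $\mu\in\mathcal M$, $\pi\in\mathcal C$ and $\int\|g\|^2d\pi\ge1$. If the baseline is not location-scale, include only product laws. Each class is weakly closed among laws on $G$. Indeed, having $K+1$ support points, or three support points with non-collinear $\ell$-th coordinates, is an open condition. Thus $\mathcal P$ is weakly compact. Define

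$$B_{\nu,\phi}(\tau,\Pi)=\int\phi(w)A_\nu(\tau;w,g)\,\Pi(dw,dg).$$

Suppose that, for some $\Pi\in\mathcal P$, these quantities vanish for all $1\le|\nu|\le d$, all $\phi\in C_c^\infty$ and all interior $\tau$. Disintegrate $\Pi=\mu(dw)\pi_w(dg)$. Using rational $\tau$ and continuity, we find that for $\mu$-almost every $w$,

$$\int A_\nu(\tau;w,g)\,\pi_w(dg)=0\qquad\text{for all }\tau\in\mathcal T,\ 1\le|\nu|\le d.$$

In the location-scale case, this is (3) for $\pi_w$. Almost every $\pi_w$ is concentrated on the support of $\pi$ and hence belongs to $\mathcal C$. By the definition of $d$, it equals $\delta_0$, which contradicts $\int\|g\|^2d\pi\ge1$. In the other case, $\pi_w=\pi$, and the equations hold for $k$ linearly independent values of $w$. The proof of Proposition 1(i) again gives a contradiction.

By compactness of $\mathcal P$, there are a finite set $\mathcal H\subset C_c^\infty(\mathbb R^k)$, a compact interval $\mathcal T'$ in the interior of $\mathcal T$, and $c_0>0$ such that

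$$\int_{\mathcal T'}B(\tau,\Pi)\,d\tau\ge2c_0\quad\text{on }\mathcal P,\qquad B:=\sum_{1\le|\nu|\le d}\ \sum_{\phi\in\mathcal H}|B_{\nu,\phi}|.$$

Let $\Pi_n$ be the empirical law of the pairs $(w_i,g_i)$. With probability tending to one,

$$\int_{\mathcal T'}B(\tau,\Pi_n)\,d\tau\ge c_0.\tag{A.6}$$

In the location-scale case, this follows from (2) and B.3. Otherwise, note that $A_\nu$ is a finite sum of products of a function of $(\tau,w)$ and a function of $(\tau,g)$. Assumption C and bounded convergence then allow us to replace $\Pi_n$ by $\mu_n\otimes\pi_n$, with an error of $o_p(1)$.

Compactness of $\mathcal M$ also gives a nonnegative $\chi\in C_c^\infty(\mathbb R^k)$ such that, whenever $\mu_n\in\mathcal M$,

$$H_n(\tau):=\frac1n\sum_i\chi(w_i)f_{w_i}(\tau)w_iw_i'$$

has smallest eigenvalue at least $c$ for all $\tau\in\mathcal T$. We work on the event where this bound and (A.6) hold.

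*Step 3: the nuisance parameter cannot absorb the signal.* Let $\tau\in\mathcal T'$, and let $w_i$ lie in the support of $\chi$ or of some $\phi\in\mathcal H$. For small $\theta=\theta_n$ and small $\eta$, model (1) and Lemma A.1 give, for $|b|\le\eta$,

$$F_i\big(w_i'(\alpha(\tau)+b)\big)-\tau=f_{w_i}(\tau)w_i'b+\sum_{1\le|\nu|\le d}\theta^{|\nu|}z_i^\nu A_\nu(\tau;w_i,g_i)+O(\theta^{d+1}+\theta|b|+|b|^2).$$

They also give the Lipschitz condition of Lemma A.4. Multiply the expansion by each instrument and average over $i$. Lemma A.4 controls the difference between the indicators and $F_i$. By (A.5) and B.1, replacing $h_\nu(x_i)z_i^{\nu'}$ by $1\{\nu=\nu'\}$ in any of the resulting averages causes an error of order $n^{-1/2}$ in mean. Therefore, uniformly in $|b|\le\eta$,

$$\Psi(\chi w;\tau,b)=H_nb+O(\theta+|b|^2+R_n),\tag{A.7}$$

$$\Psi(\chi wh_0;\tau,b)=H_nb+O(\theta^{d+1}+\theta|b|+|b|^2+R_n),\tag{A.8}$$

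$$\Psi(\phi h_\nu;\tau,b)=\theta^{|\nu|}B_{\nu,\phi}(\tau,\Pi_n)+O(\theta^{d+1}+|b|+R_n).\tag{A.9}$$

Here $\phi\in\mathcal H$ and $1\le|\nu|\le d$. The variable $R_n=R_n(\tau)\ge0$ does not depend on $b$, and $\sup_{\mathcal T'}\mathsf ER_n\le Cn^{-1/2}$. The implied constants are deterministic and remain valid when $\eta$ is reduced. Choose first $\eta$ and then $\theta_0\le1$ sufficiently small.

For $|b|\le\eta$, equations (A.4) and (A.8) give $|b|\le C(N_n+\theta^{d+1}+R_n)$. Inserting this in (A.9), and using (A.4) and $\theta^{|\nu|}\ge\theta^d$, we obtain

$$\theta^dB(\tau,\Pi_n)\le C\big(N_n(\tau,b)+\theta^{d+1}+R_n(\tau)\big).\tag{A.10}$$

For $|b|>\eta$, put $v=b/|b|$. The function $t\mapsto v'\Psi(\chi w;\tau,tv)$ is nondecreasing, because each summand is. By (A.7), its value at $t=\eta$ is at least $c\eta/2-CR_n$. Hence $c\eta/2\le C(N_n(\tau,b)+R_n)$. Since $B$ is bounded, (A.10) holds for these $b$ too, with a larger constant.

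Take the infimum over $b$ in (A.10) and integrate over $\mathcal T'$. By (A.6) and the Cauchy–Schwarz inequality,

$$c_0\theta^d\le C\big(\sqrt{\mathsf J_n/n}+\theta^{d+1}\big)+O_p(n^{-1/2}).$$

After reducing $\theta_0$ once more, we get $\sqrt{\mathsf J_n}\ge c\sqrt n\,\theta_n^d-O_p(1)$, which diverges. $\square$

### Proof of Proposition 3

*The case $d<\infty$.* There is a finitely supported $\pi\in\mathcal C$, different from $\delta_0$, that cancels through order $d-1$. For $\mathcal C_K$, this is the definition of $d$. For the other classes, use the two-point laws in the proof of Proposition 1. Rescale the shapes so that $\int\|g\|^2d\pi=2$, and let $G$ be the support of $\pi$. Extend each shape to a smooth, compactly supported function on $(0,1)$.

Generate $x_i$ from the design and set

$$y_i=w_i'\alpha(U_i)+\theta z_i'g_i(U_i),\tag{A.11}$$

with independent uniform $U_i$. By Assumption A, the right side is strictly increasing in $U_i$ for small $\theta$. Hence (1) holds for every sequence of shapes in $G$.

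As a prior, draw the $g_i$ independently from $\pi$, and let $\bar{\mathsf P}_n$ be the resulting law of the data. Since $g_i$ is independent of $\mathcal F_{i-1}$, the conditional distribution of $y_i$ under $\bar{\mathsf P}_n$ is the $\pi$-mixture $\bar F(\cdot\mid x_i)$ of the regime distributions. Put $R(\tau,x)=\bar F(w'\alpha(\tau)\mid x)$. Lemma A.1 and cancellation give

$$R(\tau,x)=\tau+O(\theta^d),\qquad\partial_\tau R(\tau,x)=1+O(\theta^d),$$

uniformly in $\tau\in\mathcal T$ and $x$.

Define a conditional density as follows. On $[w'\alpha(\tau_-),w'\alpha(\tau_+)]$, take the baseline density. To the left of this interval, take the density of $\bar F$ multiplied by $\tau_-/R(\tau_-,x)$. To the right, take the density of $\bar F$ multiplied by $(1-\tau_+)/(1-R(\tau_+,x))$. This density integrates to one and has $\tau$-quantile $w'\alpha(\tau)$ for all $\tau\in\mathcal T$. Together with the design, it defines a law $\mathsf P_{0,n}$ in $H_0$.

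The conditional likelihood ratio of the two laws is $1+O(\theta^d)$ uniformly. Each conditional Kullback–Leibler divergence is bounded by the corresponding $\chi^2$-divergence, which is $O(\theta^{2d})$. The designs coincide, so the chain rule and Pinsker's inequality give

$$\|\bar{\mathsf P}_n-\mathsf P_{0,n}\|_{\rm TV}\le C\sqrt n\,\theta_n^d\to0.$$

Thus the average power under the prior is at most $a+o(1)$. Every realization has $\pi_n\in\mathcal C$, and (2) holds with prior probability tending to one. Some deterministic sequence satisfying (2) therefore has power at most $a+o(1)$.

*The case $d=\infty$.* By Proposition 1, the baseline is location-scale, and either $u$ is quadratic or $\mathcal C=\mathcal C_{\rm all}$. We may change $\alpha$ outside $\mathcal T$. Choose it to be smooth and location-scale on $(0,1)$ and, in the quadratic case, such that $u$ equals the same polynomial near $I$. Assumption A still holds, because $w'\rho\ge c$ on $\mathcal W$.

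Use the shapes $\pm\sqrt u$ in the quadratic case and (A.2) otherwise. Define them by the same formulas near $I$, and multiply them by a smooth cutoff that equals one on a neighbourhood of $I$. The rescaling needed for (2) can be absorbed into $\theta$. With $\zeta=\theta z_1/w'\rho$, the standardized response is $\varepsilon+\zeta g(\varepsilon)$. We claim that, for small $|\zeta|$,

$$\mathsf P\big(\varepsilon+\zeta g(\varepsilon)\le e\big)=F(e),\qquad e\in I.\tag{A.12}$$

In the quadratic case, this is Lemma A.2 with $q=u$. For (A.2), use the mixture representation of $g(v)$ and the identity $fr=1/u_0$. The difference between the two sides of (A.12) equals

$$\frac{c_1}2\,\mathsf E\sum_\pm\int\Big[1\big\{v\pm\zeta\varphi(U)\sqrt{u_0(v)}\le e\big\}-1\{v\le e\}\Big]\frac{dv}{u_0(v)},$$

where only $v$ near $e$ contribute. For each value of $U$, the sum vanishes by Lemma A.2 with $q=u_0$.

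By (A.12), the law $\bar{\mathsf P}_n$ itself belongs to $H_0$. The averaging argument above completes the proof. $\square$

### Proof of Corollary 1

Independence gives B.1 and Assumption C, and the law of large numbers gives B.3. These conditions concern only the law of the regressors, so they hold along every sequence of alternatives. Apply Propositions 1–3. $\square$

### Proof of Corollary 2

Under this design, the observations in (A.11) are independent, and permuting the shapes permutes their laws. Sorting the shapes by regime therefore leaves the power of an invariant test unchanged. The sorted sequence has at most $K-1$ breaks. $\square$

### Proof of Proposition 4

Now $r=u/u_0$ is smooth and positive on $\mathbb R$ and constant for large $|e|$. The shapes $\pm\sqrt u$, (A.1) and (A.2) can thus be defined on all of $\mathbb R$ without a cutoff. Their first derivatives in $e$ are uniformly bounded. So for small $\theta$, model (A.11) satisfies (1) on $(0,1)$.

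For (A.2), the calculation that proves (A.12) is valid for every real $e$. The mixture is therefore exactly the law with $\gamma_i\equiv0$.

In the other two cases, the shapes come in equally likely pairs $\pm g$, and each is a constant multiple of $\sqrt{u_0}$ for large $|e|$. For small $|\zeta|$ and large $|e|$, the solutions of $v\pm\zeta g(v)=e$ have the sign of $e$ and satisfy $|v|\ge|e|/2$. Lemma A.2 then shows that the standardized mixture has distribution function $F$ outside a fixed compact interval.

On that interval, Lemma A.1 and cancellation give the density ratio $1+O(\theta^{d_*})$, where $d_*=4$ for $\pm\sqrt u$ and $d_*=2\lfloor K/2\rfloor+2$ for (A.1). The total variation distance between the mixture and the law with $\gamma_i\equiv0$ is thus at most $C\sqrt n\,\theta_n^{d_*}$. Conclude as in the proof of Proposition 3. $\square$
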